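# A Reweighted Thresholding Algorithm for Joint Sparse Recovery With Ill-Conditioned Matrices and Perturbed Amplitudes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Joint sparse recovery (JSR) seeks an $n\times p$ matrix with $s$ nonzero rows from linear measurements. For a general sensing matrix, hard thresholding is only guaranteed to reach a local minimizer, and the problem is hard even to approximate. In this paper, we show that a small random perturbation of the row amplitudes changes this. The sensing matrix, the support and the rank are arbitrary, and each nonzero row is multiplied by an independent random number in $[-1,1]$ with density at most $\phi$. For $p=n^{o(1)}$, which includes a single measurement vector, a polynomial-time algorithm fits noiseless data to any inverse polynomial accuracy, relative to the signal scale, using $\phi s\,n^{o(1)}$ rows. Recovery is exact if the restricted condition number of that order and the range of the unperturbed row norms are polynomial in $n$. Under Gaussian noise with polynomially bounded signal-to-noise ratio, the prediction error is within a factor $\phi\,n^{o(1)}$ of the rate of exhaustive search, for every sensing matrix. Each guarantee holds with probability $1-o(1)$.

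**INDEX TERMS** Joint sparse recovery, hard thresholding, smoothed analysis, restricted condition number, sparse linear regression.

## I. INTRODUCTION

Compressed sensing [1], [2] asks for a vector $x\in\mathbb R^n$ with few nonzero entries that explains measurements $y\in\mathbb R^m$ taken through a matrix $A$. The single measurement vector (SMV) problem is

$$\min \tfrac12\|Ax-y\|_2^2\quad\text{s.t.}\quad\|x\|_0\le s.\tag{1}$$

When $p$ signals share a support, they form a matrix $X\in\mathbb R^{n\times p}$, and one obtains the joint sparse recovery (JSR) problem

$$\min \tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad\|X\|_{r,0}\le s.\tag{2}$$

Here $X_{(i)}$ is the $i$th row of $X$, $\Gamma_r(X)$ is the set of indices of the nonzero rows, and $\|X\|_{r,0}=|\Gamma_r(X)|$.

Many greedy methods solve (1) and (2) under the restricted isometry property (RIP) [3], [4]. Pan and Zhu [5] combined hard thresholding with an Armijo line search. They showed that the accumulation points are $\alpha$-stationary in the sense of [6], and hence are local minimizers. Their recovery theorem needs the restricted condition number $\kappa$ of $A$ to be a small constant. Larger $\kappa$ can be handled by relaxing the sparsity in (1) to $O(\kappa^2s)$ [7] or $O(\kappa s)$ [8], but these bounds are empty once $\kappa\ge n/s$. There is also a complexity barrier. Under a standard hypothesis, no polynomial-time method approximately solves every consistent instance of (1) with $s\,2^{\log^{1-c}n}$ columns, for any fixed $c>0$ [9]; see also [10].

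Several approaches avoid the worst case. Subspace methods need only linear independence of small sets of columns when $X$ has rank $s$, but their guarantees at smaller rank again restrict $A$ [11]–[13]. Average-case analyses with random coefficients assume incoherence or related conditions [14], [15]. Preconditioning handles matrices with special structure [16]. The closest result is that of Chandrasekaran, Meka and Stavropoulos [17], who treat an arbitrary matrix when the *support* is random.

In this paper, both the matrix and the support are arbitrary. We perturb only the amplitudes of the nonzero rows, in the spirit of smoothed analysis [18], [19]. For example, each row may be shrunk by an independent, uniformly random amount of at most one percent. We propose a reweighted thresholding (RT) algorithm for this model.

Let $\phi$ bound the density of the random factors, and let $p=n^{o(1)}$. Suppose that the signal scale is at most $n^{O(1)}$ times the target accuracy or the noise level. Then the following hold with probability $1-o(1)$.

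- For every $A$, RT fits noiseless data to the target accuracy with $\phi s\,n^{o(1)}$ rows. A similar bound holds for noise fixed before the perturbation (Theorem 1).
- RT recovers $X$ exactly from noiseless data if the restricted condition number of order $\phi s\,n^{o(1)}$ and the range of the unperturbed row norms are $n^{O(1)}$. It then finds the global minimizer of (2) (Theorem 2).
- For every $A$ and Gaussian noise of variance $\sigma^2$, the squared prediction error is at most $\sigma^2\phi s(p+\ln n)\,n^{o(1)}$ (Theorem 3).

To our knowledge, these results are new even for $p=1$.

Section II presents the algorithm and proves the guarantees. Section III compares them with earlier results, and Section IV concludes.

## II. ALGORITHM AND RECOVERY GUARANTEES

We write $a_i$ for the $i$th column of $A$, $\|\cdot\|$ for the Euclidean norm, and $\|C\|_{r,1}=\sum_i\|C_{(i)}\|$. The lower restricted isometry constant $L_t$ is the largest number such that $\|Ax\|^2\ge L_t\|x\|^2$ whenever $\|x\|_0\le t$.

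For an index set $\Gamma$, let $P_\Gamma$ be the orthogonal projector onto the *orthogonal complement* of $\operatorname{span}\{a_i:i\in\Gamma\}$. Put

$$u_i(\Gamma)=P_\Gamma a_i/\|P_\Gamma a_i\|,$$

with $u_i(\Gamma)=0$ if $P_\Gamma a_i=0$. For a standard Gaussian vector $g\in\mathbb R^d$ and $t\ge 0$, we use the bound [20]

$$\mathbb P(\|g\|>\sqrt d+t)\le e^{-t^2/2}.\tag{3}$$

**Definition 1:** Let $V\in\mathbb R^{n\times p}$ be a fixed matrix with row support $\Gamma^*$, where $|\Gamma^*|=s\ge1$. A random matrix $X$ is a *$\phi$-perturbation* of $V$ if it vanishes outside $\Gamma^*$ and

$$X_{(i)}=\xi_iV_{(i)},\qquad i\in\Gamma^*,$$

where each $\xi_i$ lies in $[-1,1]$ and, conditionally on the other factors, has a density bounded by $\phi$.

Necessarily $\phi\ge1/2$. Independent factors that are uniform on $[1-\delta,1]$ give $\phi=1/\delta$. The test signals of [5], whose nonzero entries are independent and uniform on $[0,10]$, give $\phi=p$ after conditioning on the row directions. The perturbation almost surely preserves the rank of $V$, which may be one.

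The algorithm takes an accuracy $\varepsilon>0$ and a dynamic range $\Delta$, both fixed before $\xi$ is drawn. Define

$$\theta=\sqrt p+\sqrt{6\ln n},\qquad\omega=(\ln n\cdot\ln\Delta\cdot\ln\theta^2)^{1/3},\qquad K=e^{12\omega}.$$

Throughout the paper we assume

$$n\ge3,\qquad\Delta\ge n,\qquad\omega\le\ln n,\qquad\max_i\|a_i\|\,\|V_{(i)}\|\le\Delta\varepsilon.\tag{4}$$

The third condition only excludes cases in which our sparsity bounds exceed $n$. If $\Delta=n^{O(1)}$ and $p=n^{o(1)}$, then $K=n^{o(1)}$. If moreover $p\le(\ln n)^{O(1)}$, then

$$K=\exp\!\big(O((\ln n)^{2/3}(\ln\ln n)^{1/3})\big).\tag{5}$$

The statements in Section I follow by taking the failure parameter $\eta$ below to be $1/\ln n$.

The remaining parameters are

$$q=\Big\lceil\frac{\ln n}{\omega}\Big\rceil,\qquad N=\Big\lceil\frac{\omega}{\ln\theta^2}\Big\rceil,\qquad\beta=\Delta^{-1/N},\qquad\sigma_k=\Delta\varepsilon\beta^k,$$

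so that $\sigma_N=\varepsilon$. By (4), we have $\theta>3.5$ and $2.5<\ln\theta^2\le\omega$. It follows that $N\le2\omega/\ln\theta^2\le\omega$, that $q\le2\ln n/\omega$, and that $1\le\ln(1/\beta)\le\omega^2/\ln n$. Consequently $\beta\le1/2$ and

$$\max\{12,\ \theta^2,\ N^2,\ n^{1/q},\ \beta^{-1}\}\le e^{\omega},\qquad\max\{\beta^{-q},\ (1+2\theta)^N\}\le e^{2\omega}.\tag{6}$$

### A. ALGORITHM

RT builds increasing index sets $\Gamma^k$. We abbreviate $P_k=P_{\Gamma^k}$ and $u_{k,i}=u_i(\Gamma^k)$, and we let $B_k$ be the matrix with columns $u_{k,i}$. Let $\operatorname{fit}(B,Z)$ be a deterministic routine that minimizes the group Lasso objective [21]

$$\|Z-BC\|_F^2+4\theta\|C\|_{r,1}\tag{7}$$

over $C\in\mathbb R^{n\times p}$, up to an additive error of $1$.

**Algorithm 1 Reweighted Thresholding (RT)**

**Step 1.** Set $k=0$, $\Gamma^0=\emptyset$ and $w_i^0=1/n$ for all $i$. For $0\le j<N$, form $Y^j=Y+\sigma_jW^j$, where the $W^j$ are independent standard Gaussian matrices.

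**Step 2.** Compute $Z^k=P_kY^k/\sigma_k$ and $C^k=\operatorname{fit}(B_k,Z^k)$.

**Step 3.** If $k\ge1$, let

$$J^k=\big\{i:\ \|u_{k,i}^\top(Z^k-\beta^{-1}B_{k-1}C^{k-1})\|>2\theta\big\},$$

and put $w_i^k=n^{1/q}w_i^{k-1}$ for $i\in J^k$ and $w_i^k=w_i^{k-1}$ otherwise.

**Step 4.** Draw $\tau$ uniformly from $[0,1]$. Form $\Gamma^{k+1}$ by adding to $\Gamma^k$ every $i$ with $w_i^k=1$, and every other $i$ independently with probability $\tau w_i^k$. Increase $k$ by one. If $k<N$, go to Step 2.

**Step 5.** Put $Z=P_NY/\varepsilon$ and $C=\operatorname{fit}(B_N,Z)$. For $i=1,\dots,n$ in turn, compute

$$v=C_{(i)}+u_{N,i}^\top(Z-B_NC).$$

Replace $C_{(i)}$ by $v$ if $u_{N,i}\ne0$ and $\|v\|>2\theta$, and by zero otherwise.

**Step 6.** Put $\Gamma=\Gamma^N\cup\Gamma_r(C)$. Return a minimizer $\widehat X$ of $\|AX'-Y\|_F$ subject to $\Gamma_r(X')\subseteq\Gamma$.

**Remark 1:** We comment on the design.

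- An index of weight one is selected at once, and its vector $u_{k,i}$ is zero from then on. Hence all weights are at most one, and **each index belongs to at most $q$ of the sets $J^k$**.
- Step 3 compares the new observation with the previous fit. If an amplitude is measured much more precisely than before, then the outcome is unpredictable, and its index is likely to enter $J^k$.
- The added noise limits what earlier iterations reveal about the amplitudes. This use of noise comes from adaptive data analysis [22]. Multiplicative reweighting goes back to Littlestone [23] and, combined with sampling, to Clarkson [24]. Preconditioning the features before a Lasso fit appears in [16], [17].
- RT does not use $s$ or $\phi$. It solves $N+1\le1+\ln n$ problems of the form (7), and the rest is linear algebra and sampling. Problem (7) is a second-order cone program. It can be solved to the required accuracy with a number of arithmetic operations polynomial in $m,n,p$ and $\ln(2+\|Z\|_F)$ [25].

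The next three lemmas describe single steps of RT. The first shows that sampling leaves little weight on columns that are correlated with a given matrix.

**Lemma 1:** Fix $\Gamma^k$, $w^k$ and $R\in\mathbb R^{m\times p}$. With the expectation taken over Step 4,

$$\mathbb E\sum_iw_i^k\,\|u_{k+1,i}^\top R\|^2\le\|R\|_F^2.$$

**Proof:** Let $F(T)=\|P_TR\|_F^2$. For every index set $T$ and every $i$,

$$F(T)-F(T\cup\{i\})=\|u_i(T)^\top R\|^2.$$

Let $T_0=\Gamma^k\cup\{i:w_i^k=1\}$. Let $T_\tau$ be the random set produced for a fixed $\tau$, and put $f(\tau)=\mathbb EF(T_\tau)$. This expectation is multilinear in the inclusion probabilities, so

$$-f'(\tau)=\sum_{i\notin T_0}w_i^k\,\mathbb E\|u_i(T_\tau\setminus\{i\})^\top R\|^2\ge\sum_iw_i^k\,\mathbb E\|u_i(T_\tau)^\top R\|^2.$$

The inequality holds because $u_i(T)=0$ for $i\in T$. Integrate over $[0,1]$ and use $f(0)-f(1)\le\|R\|_F^2$. □

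Write $Y=AX+E$. The central quantity in the analysis is

$$\rho_k=\frac1{\sigma_k}\sum_{i\in\Gamma^*}\|P_ka_i\|\,\|X_{(i)}\|.$$

The matrix $D^k$ with rows $\|P_ka_i\|X_{(i)}/\sigma_k$ satisfies

$$B_kD^k=P_kAX/\sigma_k,\qquad\|D^k\|_{r,1}=\rho_k.\tag{8}$$

For $k<N$, define $R^k=P_kY/\sigma_k-B_kC^k$ and the event

$$\mathcal G_k=\{\|u_{j,i}^\top W^j\|\le\theta\text{ for all }i\text{ and all }j\le k\}.$$

The following is the standard slow-rate estimate for the Lasso.

**Lemma 2:** On $\mathcal G_k$, we have $\|R^k\|_F^2\le\|E\|_F^2/\sigma_k^2+6\theta\rho_k+1$.

**Proof:** Put $E'=P_kE/\sigma_k$. Comparing $C^k$ with $D^k$ in (7) gives

$$\|R^k+P_kW^k\|_F^2+4\theta\|C^k\|_{r,1}\le\|E'+P_kW^k\|_F^2+4\theta\rho_k+1.$$

By (8), $E'-R^k=B_k(C^k-D^k)$. Expanding the squares yields

$$\|R^k\|_F^2+4\theta\|C^k\|_{r,1}\le\|E'\|_F^2+2\langle B_k^\top W^k,C^k-D^k\rangle+4\theta\rho_k+1.$$

On $\mathcal G_k$, the inner product is at most $\theta(\|C^k\|_{r,1}+\rho_k)$, and the claim follows. □

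The hard thresholding sweep in Step 5 turns the last fit into a sparse one.

**Lemma 3:** For every outcome of Steps 1–4,

$$\|A\widehat X-Y\|_F^2+4\theta^2\varepsilon^2|\Gamma\setminus\Gamma^N|\le\|E\|_F^2+\varepsilon^2(4\theta\rho_N+1).\tag{9}$$

**Proof:** We use the penalty $\psi(t)=4\theta^2-(2\theta-t)_+^2$; see [26]. Put

$$\Psi(C)=\|Z-B_NC\|_F^2+\sum_i\psi(\|C_{(i)}\|).$$

Since $\psi(t)\le4\theta t$, comparison with $D^N$ shows that before the sweep

$$\Psi(C)\le\|E\|_F^2/\varepsilon^2+4\theta\rho_N+1.$$

We claim that each update minimizes $\Psi$ over its row. This is clear if $u_{N,i}=0$. Otherwise, as a function of the $i$th row $c$, $\Psi$ equals $\|c-v\|^2+\psi(\|c\|)$ plus a constant. Its minimum over $\|c\|=t$ is, up to that constant,

$$\begin{cases}\|v\|^2+2t(2\theta-\|v\|),&t\le2\theta,\\(t-\|v\|)^2+4\theta^2,&t\ge2\theta.\end{cases}$$

Thus $c=0$ is optimal if $\|v\|\le2\theta$, and $c=v$ is optimal otherwise.

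Hence the sweep does not increase $\Psi$. Afterwards every nonzero row has norm above $2\theta$, so

$$\Psi(C)=\|Z-B_NC\|_F^2+4\theta^2\|C\|_{r,0}.$$

Finally, $P_\Gamma(Z-B_NC)=P_\Gamma Y/\varepsilon$ and $\|P_\Gamma Y\|_F=\|A\widehat X-Y\|_F$. This gives (9). □

### B. ANALYSIS OF RECOVERY

In this subsection, $A$ and $E$ are fixed, $X$ is a $\phi$-perturbation of $V$, and $Y=AX+E$. The trivial bound on $\rho_N$ is $s\Delta$. The next lemma replaces $\Delta$ by $\phi e^{6\omega}$ in expectation, and it is the main step of the paper.

**Lemma 4:** For $0\le k\le N$, we have $\mathbb E\rho_k\le H$, where $H:=\phi s\,e^{6\omega}$.

**Proof:** Fix $i\in\Gamma^*$ and define

$$\lambda_k=\frac{\|P_ka_i\|^2\|V_{(i)}\|^2}{\sigma_k^2},\qquad\Lambda_k=1+\sum_{j=0}^k\lambda_j,\qquad\Lambda_{-1}=1.$$

As $|\xi_i|\le1$, it suffices to prove $\mathbb E\sqrt{\lambda_k}\le\phi e^{6\omega}$.

By (4), $\lambda_0\le1$. Since the sets $\Gamma^k$ increase, $\lambda_k\le\beta^{-2}\lambda_{k-1}$. Therefore, for $k\ge1$,

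$$\Lambda_k\le2+\beta^{-2}(\Lambda_{k-1}-1)\le\beta^{-2}\Lambda_{k-1}.\tag{10}$$

*(i) An auxiliary experiment.* Fix the values of all factors except $\xi_i$. Draw $\xi_i$ from $\mathcal N(0,1)$ and run Steps 1–4 with the same parameters. Denote probability and expectation in this experiment by $\mathbb P_0$ and $\mathbb E_0$. Inequality (10) remains valid.

Realize the choices in Step 4 by independent uniform variables. Let $\mathcal F_k$ be generated by $Z^0,\dots,Z^k$ and the uniform variables of iterations $0,\dots,k$, and let $\mathcal F_{-1}$ be trivial. Steps 2–4 access the data only through the $Z^j$. Hence $P_k$, $\Lambda_k$ and, for $k\ge1$, $C^{k-1}$ are $\mathcal F_{k-1}$-measurable. Moreover,

$$Z^k=\xi_iG^k+M^k+P_kW^k,\qquad G^k=P_ka_iV_{(i)}/\sigma_k.$$

Here $G^k$ and $M^k$ are $\mathcal F_{k-1}$-measurable, their columns lie in the range of $P_k$, and $\|G^k\|_F^2=\lambda_k$. The matrix $W^k$ is independent of $(\xi_i,\mathcal F_{k-1})$.

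Observing $Z^k$ therefore multiplies the conditional density of $\xi_i$ by a factor proportional to

$$\exp\big(-\tfrac12\|Z^k-M^k-\xi_iG^k\|_F^2\big).$$

The uniform variables do not change this density. By induction, the law of $\xi_i$ given $\mathcal F_k$ is Gaussian with variance $1/\Lambda_k$.

*(ii) The probability of missing the threshold.* We claim that, for $1\le k<N$,

$$\mathbb P_0(i\notin J^k\mid\mathcal F_{k-1})\le2\theta\sqrt{\Lambda_{k-1}/\Lambda_k}.\tag{11}$$

If $u_{k,i}=0$, then $\Lambda_k=\Lambda_{k-1}$ and (11) is trivial. Otherwise consider the scalar

$$\zeta=u_{k,i}^\top\big(Z^k-\beta^{-1}B_{k-1}C^{k-1}\big)V_{(i)}^\top/\|V_{(i)}\|.$$

It is the sum of $\sqrt{\lambda_k}\,\xi_i$, a conditionally independent standard Gaussian variable, and an $\mathcal F_{k-1}$-measurable term. Given $\mathcal F_{k-1}$, it is thus Gaussian with variance

$$1+\lambda_k/\Lambda_{k-1}=\Lambda_k/\Lambda_{k-1}.$$

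The event $i\notin J^k$ forces $|\zeta|\le2\theta$. Bounding the Gaussian density by its maximum gives (11), since $4/\sqrt{2\pi}<2$.

*(iii) A potential function.* Let $b_k$ be the number of $j\in\{1,\dots,k\}$ with $i\in J^j$, and put $\Phi_k=\beta^{b_k}\sqrt{\Lambda_k}$. By (10) and (11),

$$\mathbb E_0[\Phi_k\mid\mathcal F_{k-1}]\le\Phi_{k-1}\sqrt{\frac{\Lambda_k}{\Lambda_{k-1}}}\Big(\mathbb P_0(i\notin J^k\mid\mathcal F_{k-1})+\beta\Big)\le(2\theta+1)\Phi_{k-1}.$$

We have $\Phi_0\le\sqrt2$, and $b_k\le q$ by Remark 1. Hence

$$\mathbb E_0\sqrt{\Lambda_k}\le\sqrt2\,\beta^{-q}(1+2\theta)^k,\qquad k<N.$$

Using $\lambda_N\le\beta^{-2}\lambda_{N-1}$ and (6), we obtain for all $k\le N$

$$\mathbb E_0\sqrt{\lambda_k}\le\sqrt2\,\beta^{-q-1}(1+2\theta)^N\le\sqrt2\,e^{5\omega}.$$

*(iv) Return to the true distribution.* Given the other factors, the true density of $\xi_i$ is at most $\phi$ and vanishes outside $[-1,1]$. It is therefore at most $\phi\sqrt{2\pi e}$ times the standard Gaussian density. Given all the factors, the algorithm has the same law in both experiments. Averaging over the other factors, we conclude that

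$$\mathbb E\sqrt{\lambda_k}\le2\sqrt{\pi e}\,\phi\,e^{5\omega}\le\phi\,e^{6\omega}.$$

This proves the lemma. □

We next bound the number of selected columns.

**Lemma 5:** Let $0<\eta<1$. With probability at least $1-\eta-1/n$,

$$|\Gamma^N|\le\frac2\eta\Big(e^{11\omega}\phi s+e^{2\omega}\frac{\|E\|_F^2}{\theta^2\varepsilon^2}\Big)\qquad\text{and}\qquad4\theta\rho_N+1\le\frac{3\theta^2H}\eta.\tag{12}$$

**Proof:** Put $\mathcal G=\mathcal G_{N-1}$. Each $u_{k,i}$ is independent of $W^k$, so (3) gives $\mathbb P(\mathcal G^c)\le nN\cdot n^{-3}\le1/n$.

Let $1\le k<N$. Since $u_{k,i}$ lies in the ranges of both $P_k$ and $P_{k-1}$,

$$u_{k,i}^\top(Z^k-\beta^{-1}B_{k-1}C^{k-1})=\beta^{-1}u_{k,i}^\top R^{k-1}+u_{k,i}^\top W^k.$$

On $\mathcal G_k$, every $i\in J^k$ thus satisfies $\|u_{k,i}^\top R^{k-1}\|>\beta\theta$. It follows that

$$\mathbf 1_{\mathcal G_k}\sum_{i\in J^k}w_i^{k-1}\le\frac{\mathbf 1_{\mathcal G_{k-1}}}{\beta^2\theta^2}\sum_iw_i^{k-1}\|u_{k,i}^\top R^{k-1}\|^2.$$

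Condition on $X$, on $W^0,\dots,W^{k-1}$ and on all sampling before Step 4 of iteration $k-1$. This fixes $\Gamma^{k-1}$, $w^{k-1}$, $R^{k-1}$ and $\mathbf 1_{\mathcal G_{k-1}}$, so Lemma 1 applies. Lemmas 2 and 4 then give

$$\mathbb E\Big[\mathbf 1_{\mathcal G_k}\sum_{i\in J^k}w_i^{k-1}\Big]\le\frac{\|E\|_F^2/\sigma_{k-1}^2+6\theta H+1}{\beta^2\theta^2}\le Q:=\frac{\|E\|_F^2}{\theta^2\varepsilon^2}+\frac{2H}{\beta^2}.$$

Here we used $\beta\sigma_{k-1}\ge\varepsilon$, $\theta>3.5$ and $H\ge1$. The initial weights sum to one, so for $0\le k<N$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G_k}\sum_iw_i^k\Big]\le1+kn^{1/q}Q\le Nn^{1/q}Q.$$

Step 4 of iteration $k$ adds at most $\sum_iw_i^k$ indices in conditional expectation, and $\mathcal G\subseteq\mathcal G_k$. Summing over $k$ and using (6),

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\Gamma^N|\big]\le N^2n^{1/q}Q\le e^{11\omega}\phi s+e^{2\omega}\frac{\|E\|_F^2}{\theta^2\varepsilon^2}.$$

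Apply Markov's inequality to $\mathbf 1_{\mathcal G}|\Gamma^N|$ and to $\rho_N$, each with failure probability $\eta/2$. The second application gives $\rho_N\le2H/\eta$. Since $8\theta H+1\le3\theta^2H$, (12) follows. □

**Theorem 1:** Let $A$ and $E$ be arbitrary fixed matrices, let $X$ be a $\phi$-perturbation of $V$, and let $Y=AX+E$. Assume (4), and let $0<\eta<1$. With probability at least $1-\eta-1/n$ over the perturbation and the algorithm,

$$\|\widehat X\|_{r,0}\le\frac K\eta\Big(\phi s+\frac{\|E\|_F^2}{\theta^2\varepsilon^2}\Big),\qquad\|A\widehat X-Y\|_F^2\le\|E\|_F^2+\frac{K\phi s}\eta\,\theta^2\varepsilon^2.$$

**Proof:** Suppose that (12) holds. The second bound follows from (9), since $3H\le K\phi s$. Inequality (9) also gives

$$|\Gamma\setminus\Gamma^N|\le\frac{\|E\|_F^2}{4\theta^2\varepsilon^2}+\frac H\eta.$$

Adding the bound on $|\Gamma^N|$ and using $e^\omega\ge12$ proves the first bound. □

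**Remark 2:** Theorem 1 has two further consequences.

- Let $b>0$ be an upper bound on $\|E\|_F$, and let $0<\gamma\le1$. Choose $\varepsilon$ so that $\theta^2\varepsilon^2=\gamma\eta b^2/(K\phi s)$, and suppose that (4) holds. With the same probability, RT uses at most $2K^2\phi s/(\gamma\eta^2)$ rows and achieves $\|A\widehat X-Y\|_F^2\le\|AX-Y\|_F^2+\gamma b^2$.
- A further error of Frobenius norm at most $\eta\varepsilon$ may depend on $X$ in any way. Since $\sum_{k<N}\sigma_k^{-2}\le\varepsilon^{-2}$, Pinsker's inequality shows that it changes the conditional law of $(Y^k)_{k<N}$ given $X$ by at most $\eta$ in total variation. Lemma 3 is deterministic. Hence Theorem 1 persists with $\|E\|_F+\eta\varepsilon$ in place of $\|E\|_F$ and an extra failure probability $\eta$. In particular, the factors $\xi_i$ may be rounded to $O(\log(s\Delta/\eta))$ bits.

We now show that RT finds the global minimizer of (2) under a weak lower bound on the restricted isometry constant.

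**Theorem 2:** Let $Y=AX$, where $X$ is a $\phi$-perturbation of $V$. Suppose that $\|a_i\|\le1$ for all $i$, and that $0<\nu\le\|V_{(i)}\|\le1$ for $i\in\Gamma^*$. Let $L>0$ and $0<\eta<1$, and take

$$\Delta\ge\frac{n^2}{\nu\sqrt L},\qquad\varepsilon=\frac1\Delta,\qquad s'=\Big\lfloor\frac{K\phi s}\eta\Big\rfloor.$$

Assume (4), $s'+s\le n$ and $L_{s'+s}\ge L$. Then $X$ is the unique global minimizer of (2), and $\widehat X=X$ with probability at least $1-2\eta-1/n$.

**Proof:** Since $s'\ge s$, we have $L_{2s}>0$, which gives uniqueness.

Note that $K\phi s/\eta<n$ and $\theta^2\le e^\omega\le n$. By Theorem 1, with probability at least $1-\eta-1/n$,

$$\|\widehat X\|_{r,0}\le s',\qquad\|A(\widehat X-X)\|_F^2<n^2/\Delta^2\le L\nu^2/n^2.$$

The matrix $\widehat X-X$ then has at most $s'+s$ nonzero rows, so $\|\widehat X-X\|_F<\nu/n$.

The probability that some $|\xi_i|$ is below $1/n$ is at most $2\phi s/n\le\eta$. Outside this event, every row of $X$ indexed by $\Gamma^*$ has norm at least $\nu/n$. Hence $\Gamma^*\subseteq\Gamma_r(\widehat X)\subseteq\Gamma$, and Step 6 gives $A\widehat X=Y$. As $L_{s'+s}>0$, we obtain $\widehat X=X$. □

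### C. ERROR RATE UNDER GAUSSIAN NOISE

Let $Y=AX+\sigma W$, where $\sigma>0$ is known and $W$ is a standard Gaussian matrix independent of $X$. Here $\|E\|_F^2$ is of order $\sigma^2mp$, so a direct use of Theorem 1 is wasteful. Instead, we count the measurement noise as part of the noise added in Step 1, as in Gaussian data splitting [27].

Take $\varepsilon=2\sigma$, and replace the definition of $Y^k$ in Step 1 by $Y^k=Y+\widetilde W^k$. Independently for each matrix position, the entries of $\widetilde W^0,\dots,\widetilde W^{N-1}$ form a centered Gaussian vector with covariance

$$\operatorname{diag}(\sigma_0^2,\dots,\sigma_{N-1}^2)-\sigma^2\mathbf 1\mathbf 1^\top.\tag{13}$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality, because $\sigma^2\sum_{k<N}\sigma_k^{-2}\le1$.

**Theorem 3:** Let $A$ be arbitrary, let $X$ be a $\phi$-perturbation of $V$, and let $Y=AX+\sigma W$. Assume (4) with $\varepsilon=2\sigma$, and let $0<\eta<1$. With probability at least $1-\eta-2/n$, RT with the modification (13) satisfies

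$$\|\widehat X\|_{r,0}\le\frac{K\phi s}\eta,\qquad\|A(\widehat X-X)\|_F^2\le\frac{K\phi s}\eta\,\theta^2\sigma^2,$$

where $\theta^2\le7(p+\ln n)$.

**Proof:** By (13), the matrices $(Y^k-AX)/\sigma_k$ are independent standard Gaussian matrices, and they are independent of $X$. Thus $(X,\Gamma^N)$ has the same law as in the noiseless problem. By Lemma 5, (12) holds with $E=0$ with probability at least $1-\eta-1/n$.

For a set $T$ of size $t\ge1$, the matrix $(I-P_T)W$ is standard Gaussian in a space of dimension at most $tp$. By (3) and a union bound,

$$\|(I-P_T)W\|_F^2\le\theta^2|T|\quad\text{for all }T,\tag{14}$$

except with probability at most $\sum_{t\ge1}n^tn^{-3t}\le1/n$.

Assume both events. Put $F=A(\widehat X-X)$ and $j=|\Gamma\setminus\Gamma^N|$. Lemma 3 with $E=\sigma W$ gives

$$\|F\|_F^2+16\theta^2\sigma^2j\le2\sigma\langle W,F\rangle+12\theta^2\sigma^2H/\eta.$$

The columns of $F$ lie in the span of $\{a_i:i\in\Gamma\cup\Gamma^*\}$. Hence (14) yields

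$$2\sigma\langle W,F\rangle\le\tfrac12\|F\|_F^2+2\theta^2\sigma^2(|\Gamma^N|+j+s).$$

Combining these inequalities and using $\phi\ge1/2$, we obtain

$$\frac{\|F\|_F^2}{2\theta^2\sigma^2}+14j\le2|\Gamma^N|+2s+\frac{12H}\eta\le\frac{5e^{11\omega}\phi s}\eta.$$

Both claims follow from this bound, (12) and $e^\omega\ge12$. □

Because the output is sparse, Theorem 3 also bounds the error on new samples from a Gaussian design with unknown covariance.

**Corollary 1:** In Theorem 3, let the rows of $A$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of $X$ and $W$. Here $\Sigma$ is any covariance matrix with diagonal entries at most one. In place of the last condition of (4), assume $\|V_{(i)}\|\le1$ for all $i$ and $\Delta\ge\sqrt m/\sigma$. Put $s'=\lfloor K\phi s/\eta\rfloor$. If $m\ge36(s'+s)\ln n$, then with probability at least $1-\eta-4/n$,

$$\|\Sigma^{1/2}(\widehat X-X)\|_F^2\le\frac{4K\phi s\,\theta^2\sigma^2}{\eta\,m}.$$

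**Proof:** By (3), all columns satisfy $\|a_i\|\le2\sqrt m\le\Delta\varepsilon$, except with probability at most $ne^{-m/2}\le1/n$. On this event (4) holds, and Theorem 3 applies conditionally on $A$.

Let $t=\min\{n,s'+s\}$. For $|T|=t$, the column submatrix $A_T$ has the law of $G\Sigma_{TT}^{1/2}$, where $G$ is an $m\times t$ standard Gaussian matrix. The smallest singular value of $G$ is below $\sqrt m-\sqrt t-u$ with probability at most $e^{-u^2/2}$ [20]. Take $u=2\sqrt{t\ln n}$ and a union bound over $T$. With probability at least $1-1/n$,

$$\|Ax\|^2\ge\tfrac m4\|\Sigma^{1/2}x\|^2\quad\text{whenever }\|x\|_0\le t.$$

Apply this inequality to the columns of $\widehat X-X$. □

## III. COMPARISON OF DIFFERENT METHODS

In this section, we compare guarantees; no numerical experiments are reported. We take $\phi$ and $\eta$ constant and $\Delta=n^{O(1)}$.

*Stationary points.* The perturbation does not remove the spurious points allowed by [5]. Let the columns of $A$ be the coordinate vectors $e_0,\dots,e_d$ together with $a=e_0+d^{-1}\sum_{j=1}^de_j$, and let $y=\xi a$ with $\xi\ne0$. For $2\le t\le d$, give $e_0$ the coefficient $\xi$ and give $e_1,\dots,e_{t-1}$ the coefficient $\xi/d$. The gradient vanishes on this support and has entries of modulus at most $|\xi|/d$ elsewhere. So the point is $\alpha$-stationary at sparsity level $t$ for every $\alpha\le1$. Its residual is nonzero, although one column represents $y$ exactly.

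*Worst-case signals.* For $\kappa=n^c$ with fixed $c>0$, the guarantees in [7], [8] relax the sparsity by a power of $n$, whereas Theorem 1 loses only the factor (5). For bounded $\kappa$, the earlier guarantees are better and need no perturbation. The factor (5) is smaller than $2^{\log^{1-c}n}$ for $c<1/3$ and large $n$. The hard instances of [9] come from set cover and have polynomial dynamic range. Under the hypothesis of [9], Theorem 1 therefore cannot hold for all unperturbed amplitudes.

*Random supports.* The result of [17] permits arbitrary amplitudes and exponentially large condition numbers. It requires a random support, and its sample bound is polynomial in $s$ and $\ln n$. Our results permit every support and are linear in $s$ up to the factor $K$. They require perturbed amplitudes and a limited dynamic range. Neither result contains the other.

*Rank-aware methods.* The advantage of the methods in [11]–[13] comes from the rank of $X$ and disappears at rank one. Theorems 1–3 do not depend on the rank, so they also cover fully coherent sources.

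## IV. CONCLUSION

We proposed a reweighted thresholding algorithm for JSR with an arbitrary sensing matrix, an arbitrary support and randomly perturbed row amplitudes. For polynomial dynamic range and $p=n^{o(1)}$, it loses only a factor $\phi\,n^{o(1)}$ in sparsity and in the prediction rate under Gaussian noise. It recovers noiseless signals exactly when the relevant restricted condition number is polynomial.

The guarantees are asymptotic, and the constants in $K$ are too large to be informative at practical sizes. It remains open whether $K$ can be made polylogarithmic, and whether exponentially large dynamic ranges can be handled.

## REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[3] T. Blumensath and M. E. Davies, "Normalized iterative hard thresholding: Guaranteed stability and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 298–309, 2010.

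[4] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1694–1704, 2014.

[5] L. Pan and X. Zhu, "An Armijo-type hard thresholding algorithm for joint sparse recovery," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3097216.

[6] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, no. 3, pp. 1480–1509, 2013.

[7] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. Adv. Neural Inf. Process. Syst.*, 2014.

[8] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," in *Proc. Int. Conf. Mach. Learn.*, 2022.

[9] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. Conf. Learn. Theory*, 2015.

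[10] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. Conf. Learn. Theory*, 2014.

[11] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

[12] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3613–3641, 2012.

[13] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 5072–5096, 2020.

[14] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

[15] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 505–519, 2010.

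[16] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[17] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv preprint, 2025.

[18] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, no. 3, pp. 385–463, 2004.

[19] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, no. 4, pp. 855–881, 2006.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001, pp. 317–366.

[21] M. Yuan and Y. Lin, "Model selection and estimation in regression with grouped variables," *J. Roy. Statist. Soc. B*, vol. 68, no. 1, pp. 49–67, 2006.

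[22] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. ACM Symp. Theory Comput.*, 2015.

[23] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, pp. 285–318, 1988.

[24] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, pp. 488–499, 1995.

[25] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[26] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem," *SIAM J. Imaging Sci.*, vol. 8, no. 3, pp. 1607–1639, 2015.

[27] D. G. Rasines and G. A. Young, "Splitting strategies for post-selection inference," *Biometrika*, vol. 110, no. 3, pp. 597–614, 2023.
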